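# A SHORT PROOF THAT DEEP RIEMANNIAN MANIFOLDS ARE UNIVERSAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the universality theorem of Lou et al. (2021): the distances of any compact Riemannian $m$-manifold are reproduced, to any accuracy, by a neural network metric on $\mathbb{R}^{2m}$. We first pull the metric back along a neighborhood retraction. We then add the squared differential of one bump function and fit the network to the sum. The first term rules out shortcuts near the manifold, and the second rules out all others. No geodesics, limits of distance functions, or gluing of metrics are needed. The same argument covers manifolds with boundary and weighted graphs.

## 1 INTRODUCTION

Data often carries a non-Euclidean geometry that is not known in advance. To learn it, Lou et al. (2021) introduced Deep Riemannian Manifolds, which are copies of $\mathbb{R}^n$ whose metric tensor is produced by a neural network. Their main theorem (Theorem 2.3 there) says that these spaces approximate the distances of every compact Riemannian manifold.

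Matching the metric tensor along an embedded manifold gives only an upper bound on distances. The difficulty is the lower bound, since a path may take a shortcut through the ambient space. It may even leave the compact set on which the network is controlled. The original argument glues together a family of increasingly expensive ambient metrics and appeals to the limiting behavior of their geodesics.

In this paper, we replace that family with one formula and read the lower bound off its two terms. We start with a proposition about an arbitrary compact subset of $\mathbb{R}^n$. We then deduce the universality theorem, with a multiplicative error bound for closed manifolds. Finally, we use the same proposition to recover the graph embedding theorem of Lou et al.

## 2 UNIVERSALITY OF DEEP RIEMANNIAN MANIFOLDS

In this section, we describe the construction, state the results, and compare the proof with earlier arguments.

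### 2.1 CONSTRUCTION

Following Lou et al., a *neural metric* on $\mathbb{R}^n$ is

$$g_{\rm nn}=\exp\circ\operatorname{sym}\circ f_{\rm nn}. \tag{1}$$

Here $f_{\rm nn}:\mathbb{R}^n\to\mathbb{R}^{n(n+1)/2}$ is a network, $\operatorname{sym}$ fills a symmetric matrix from its upper triangle, and $\exp$ is the matrix exponential. One hidden $\tanh$ layer will suffice, so $g_{\rm nn}$ is smooth.

A *form* on an open set $U\subset\mathbb{R}^n$ is a continuous field $h$ of symmetric positive *semi*definite matrices. Inequalities between forms are inequalities of quadratic forms. We write $I$ for the Euclidean form and $d\beta^2$ for the form $v\mapsto(d\beta(v))^2$. Paths are piecewise smooth and parameterized on $[0,1]$. We set $L_h(\gamma)=\int_0^1\sqrt{h(\gamma',\gamma')}\,dt$, and let $d_h(x,y)$ be the infimum of $L_h$ over paths from $x$ to $y$ in $U$.

Suppose $\mathcal M\subset U$ is a closed manifold with metric $g$, and $\rho:U\to\mathcal M$ is a smooth retraction. Let $\beta$ be a bump function with compact support in $U$ that equals a constant $R>\operatorname{diam}(\mathcal M,g)$ near $\mathcal M$. We fit the network, on the support of $\beta$, to

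$$\boxed{\ \rho^*g+d\beta^2.\ } \tag{2}$$

Consider a path between two points of $\mathcal M$. If $\beta$ never vanishes on it, the first term makes it at least as long as its projection to $\mathcal M$. Otherwise, $\beta$ falls from $R$ to $0$ along it, and the second term makes its length at least $R$.

### 2.2 THEORETICAL PROPERTIES

The role of the bump function does not depend on any manifold structure, so we state it separately.

**Prop 2.1** (Localization)**.** *Let $h$ be a form on an open set $U\subset\mathbb{R}^n$, let $X\subset U$ be compact, and let $R,\delta>0$. There is a neural metric on $\mathbb{R}^n$ such that*

$$g_{\rm nn}\le h+\delta I\ \text{ on }X,\qquad d_{g_{\rm nn}}\ge\min\{d_h,R\}\ \text{ on }X\times X.$$

Taking $h=\rho^*g$ gives the main theorem. Connectedness is implicit in the original statement, since $d_g$ must be finite.

**Theorem 2.2** (Universality)**.** *Let $(\mathcal M,g)$ be a compact connected Riemannian manifold, possibly with boundary, and put $n=2\dim\mathcal M$. Given $\epsilon>0$, there are a smooth embedding $f:\mathcal M\to\mathbb{R}^n$ and a neural metric with*

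$$|d_g(x,y)-d_{g_{\rm nn}}(f(x),f(y))|<\epsilon\qquad\text{for all }x,y\in\mathcal M.$$

Complete proofs are in Appendix A. When $\mathcal M$ has no boundary, the proof gives more: for every prescribed smooth embedding $f$ and every $\eta>0$, one can arrange

$$d_g(x,y)\le d_{g_{\rm nn}}(f(x),f(y))\le(1+\eta)\,d_g(x,y). \tag{3}$$

### 2.3 COMPARISON WITH OTHER ARGUMENTS

Like the original proof, ours begins with Whitney's embedding and uses Cybenko's theorem through the matrix logarithm. It removes three steps.

**Gluing.** Lou et al. split off the normal directions and give them a weight $N$. They extend this tensor to a neighborhood and glue it to $NI$ by a partition of unity. The form (2) is allowed to be degenerate and only locally defined, so none of this is needed.

**Passing to a limit.** They next assert that geodesics concentrate on $\mathcal M$ and that distances converge as $N\to\infty$. This needs a further argument, and it depends on how the extensions are chosen. For example, use polar coordinates $(1+s,\theta)$ near the unit circle and consider

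$$N\,ds^2+a(Ns)^2d\theta^2,$$

where $a$ is smooth and positive, $a(0)=1$, and $a(1)=1/2$. This metric has the prescribed value on the circle. Yet a detour along $s=1/N$ joins antipodal points with length $\pi/2+2/\sqrt N$. In our proof, the lower bound is an inequality for each individual path, and no such limit is taken.

**Transferring to a network.** A proof that first finds a suitable smooth metric on $\mathbb{R}^n$, even one that preserves distances exactly, must then show that those distances survive approximation on a compact set. We fit the network first and estimate lengths once. We stop following a path at the first zero of $\beta$, so the values of the network outside the support never enter.

## 3 MANIFOLD GRAPH EMBEDDINGS

Lou et al. also show that finite graphs embed in Riemannian metrics on $\mathbb{R}^3$ with distortion tending to $1$ (their Theorems 4.2 and A.5). They use a separate construction, with estimates on the angles between edges. This result also follows from Prop 2.1, which has the added benefit of producing neural metrics.

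**Theorem 3.1** (Graphs)**.** *Let $G=(V,E)$ be a finite connected graph with positive edge costs $c$ and shortest-path distance $d_G$. There is an injection $f:V\to\mathbb{R}^3$ such that, for every $\eta>0$, some neural metric satisfies*

$$d_G(u,v)\le d_{g_{\rm nn}}(f(u),f(v))\le(1+\eta)\,d_G(u,v)\qquad\text{for all }u,v\in V.$$

*For planar $G$, the same holds in $\mathbb{R}^2$.*

The proof is in Appendix A.

## 4 DISCUSSION

**What is assumed.** Theorem 2.2 rests on three classical results, stated in Appendix A. None of them mentions the metric $g$ or its distances. The deepest is Whitney's embedding theorem, whose compact case is part of the conclusion and so cannot be avoided.

**Network size.** Like the original, our argument proves existence. It gives no bound on the width of the network and no guarantee that training will find it.

## 5 RELATED WORK

**Barrier Metrics.** Adding a squared differential to a metric is a classical device. Gordon (1973) showed that $g+d\beta^2$ is complete when $\beta$ is proper. The preprint *Geodesic Confinement and Variational Limits of Riemannian Penalty Metrics* (2026) studies such terms as a way to confine geodesics. Bounding distances below by a nonexpanding retraction is also standard. Our contribution is to combine the two devices in (2), so that one bump function handles both ambient shortcuts and the uncontrolled part of the network.

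**Approximation of Length Spaces.** Contreras Hip & Gwynne (2024) approximate length metrics on $\mathbb{R}^n$ by conformally flat ones, using a fine graph surrounded by an expensive layer. Liu et al. (2026) embed weighted graphs almost isometrically in closed surfaces, and obtain their lower bound by collapsing the surface onto the graph. Our proof of Theorem 3.1 uses the same kind of collapse on an open neighborhood.

**Non-Euclidean Universal Approximation.** The approximation of positive definite matrix fields by (1) is Prop 2.2 of Lou et al.; see also Kratsios & Bilokopytov (2020). We include its short proof where it is needed.

## 6 CONCLUSION

We have derived the universality of Deep Riemannian Manifolds from one retraction and one bump function. The resulting length estimate applies to closed manifolds, manifolds with boundary, and weighted graphs.

## A STATEMENTS WITH PROOFS

We use the following published results.

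- **Embedding** (Whitney, 1944; Lee, 2013, Theorem 6.19). Every smooth manifold without boundary, of dimension $m\ge1$, embeds smoothly in $\mathbb{R}^{2m}$.
- **Retraction** (Lee, 2013, Theorem 6.24 and Proposition 6.25). Every embedded submanifold $S\subset\mathbb{R}^n$ without boundary has an open neighborhood $U$ and a smooth map $\rho:U\to S$ that is the identity on $S$.
- **Approximation** (Cybenko, 1989). Every continuous map from a compact subset of $\mathbb{R}^n$ to $\mathbb{R}^k$ is a uniform limit of networks $z\mapsto A\tanh(Bz+b)+a$. This form follows from the scalar statement on a cube by Tietze extension and by treating each output coordinate separately.

**Prop A.1** (Prop 2.1, restated)**.** *Let $h$ be a form on an open set $U\subset\mathbb{R}^n$, let $X\subset U$ be compact, and let $R,\delta>0$. Some neural metric satisfies $g_{\rm nn}\le h+\delta I$ on $X$ and $d_{g_{\rm nn}}\ge\min\{d_h,R\}$ on $X\times X$.*

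*Proof.* Choose a smooth $\beta:\mathbb{R}^n\to\mathbb{R}$ that equals $R$ near $X$ and has compact support $K\subset U$. The field $H=h+d\beta^2+\frac\delta2I$ is positive definite, so $\log H$ is continuous on $K$. Approximate $\log H$ uniformly on $K$ by $\operatorname{sym}\circ f_{\rm nn}$. Since $\exp$ is uniformly continuous on bounded sets, we can make $\|g_{\rm nn}-H\|_{\rm op}\le\delta/2$ on $K$. That is,

$$h+d\beta^2\ \le\ g_{\rm nn}\ \le\ h+d\beta^2+\delta I\qquad\text{on }K. \tag{4}$$

The first claim follows because $d\beta=0$ on $X$.

Now let $\gamma$ be any path in $\mathbb{R}^n$ from $x\in X$ to $y\in X$. If $\beta\circ\gamma$ has no zero, then $\gamma$ lies in $K$, and (4) gives $L_{g_{\rm nn}}(\gamma)\ge L_h(\gamma)\ge d_h(x,y)$. Otherwise, let $\tau>0$ be its first zero. Then $\gamma([0,\tau])\subset K$, and (4) gives

$$L_{g_{\rm nn}}(\gamma)\ge\int_0^\tau|(\beta\circ\gamma)'|\,dt\ge\beta(x)-\beta(\gamma(\tau))=R.\qquad\square$$

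**Theorem A.2** (Theorem 2.2, restated)**.** *Let $(\mathcal M,g)$ be compact and connected, possibly with boundary, and let $\epsilon>0$. There are a smooth embedding $f:\mathcal M\to\mathbb{R}^n$, where $n=2\dim\mathcal M$, and a neural metric with $|d_g(x,y)-d_{g_{\rm nn}}(f(x),f(y))|<\epsilon$ for all $x,y$.*

*Proof.* The case of a point is trivial. Otherwise, fix $R>\operatorname{diam}(\mathcal M,g)$ and $\eta>0$.

*Without boundary.* Identify $\mathcal M$ with its image under any smooth embedding in $\mathbb{R}^n$, and take a retraction $\rho:U\to\mathcal M$. By compactness, there is $\delta>0$ with $\delta I\le\eta g$ on vectors tangent to $\mathcal M$. Apply Prop A.1 with $X=\mathcal M$ and $h=\rho^*g$.

Every path $\gamma$ in $U$ joining $x,y\in\mathcal M$ satisfies

$$L_h(\gamma)=L_g(\rho\circ\gamma)\ge d_g(x,y). \tag{5}$$

Since also $R>d_g(x,y)$, we get $d_{g_{\rm nn}}(x,y)\ge d_g(x,y)$.

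On vectors tangent to $\mathcal M$ we have $h=g$, and hence $g_{\rm nn}\le(1+\eta)g$. Taking the infimum over paths in $\mathcal M$ gives $d_{g_{\rm nn}}(x,y)\le(1+\eta)d_g(x,y)$. This proves (3), and $\eta=\epsilon/R$ gives the theorem.

*With boundary.* We first push $\mathcal M$ into its interior $\mathcal M^\circ$. In a collar $\partial\mathcal M\times[0,1)$, set $f(p,s)=(p,s+t\chi(s))$, where $\chi$ is smooth, compactly supported in $[0,1)$, and satisfies $\chi(0)=1$. Extend $f$ by the identity. For small $t>0$, this embeds $\mathcal M$ in $\mathcal M^\circ$, and it tends to the identity in $C^1$ as $t\to0$. Fix $t$ so that

$$d_g(x,f(x))\le\eta\ \text{ for all }x,\qquad f^*g\le(1+\eta)g.$$

Embed $\mathcal M^\circ$ in $\mathbb{R}^n$ and take a retraction $\rho:U\to\mathcal M^\circ$. Apply Prop A.1 with $X=f(\mathcal M)$ and $h=\rho^*g$, choosing $\delta$ so that $\delta I\le\eta g$ on $T\mathcal M^\circ|_X$. As before, (5) gives $d_{g_{\rm nn}}\ge d_g$ on $X\times X$. Also $f^*g_{\rm nn}\le(1+\eta)f^*g\le(1+\eta)^2g$. Therefore

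$$d_g(x,y)-2\eta\le d_{g_{\rm nn}}(f(x),f(y))\le(1+\eta)d_g(x,y).$$

Take $\eta=\epsilon/(R+2)$. $\square$

**Theorem A.3** (Theorem 3.1, restated)**.** *The vertices of a finite connected graph with positive edge costs $c$ can be placed in $\mathbb{R}^3$, or in $\mathbb{R}^2$ if the graph is planar, so that for every $\eta>0$ some neural metric satisfies $d_G\le d_{g_{\rm nn}}\le(1+\eta)d_G$ on $V\times V$.*

*Proof.* We may assume that $G$ is simple and has an edge. Draw it with straight edges that meet only at common endpoints. In $\mathbb{R}^3$, place the vertices on the curve $(t,t^2,t^3)$, any four points of which are affinely independent. In $\mathbb{R}^2$, use the theorem that every finite simple planar graph has such a drawing (Fáry, 1948).

Let $X$ be the union of the edges. Identify each edge $e$ with $[0,c(e)]$, and extend $d_G$ to the resulting path metric on $X$.

For each edge $e=uv$, with $u$ at position $0$, choose a smooth $\psi_e:\mathbb{R}^n\to[0,c(e)]$ that is $0$ near $u$, is $c(e)$ near $v$, and is nondecreasing along $e$. A smooth step function of the linear coordinate along $e$ will do. Let $\rho_e(z)$ be the point of $e$ at position $\psi_e(z)$.

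Let $U_e$ be the open Euclidean $r$-neighborhood of $e$. By compactness, for small $r$ each overlap $U_e\cap U_{e'}$ with $e\ne e'$ is either empty or lies in a neighborhood of a common endpoint on which both $\psi_e$ and $\psi_{e'}$ are constant. On the overlap, $\rho_e$ and $\rho_{e'}$ both equal that endpoint, and $d\psi_e=d\psi_{e'}=0$. Thus the rules

$$\rho=\rho_e,\qquad h=d\psi_e^2\qquad\text{on }U_e$$

define a map $\rho$ and a form $h$ on $U=\bigcup_eU_e$. The map $\rho$ fixes every vertex.

A path in $U_e$ from $z$ to $z'$ has $h$-length at least $|\psi_e(z)-\psi_e(z')|\ge d_G(\rho(z),\rho(z'))$. Every path in $U$ splits into finitely many such pieces, so the triangle inequality gives $d_h\ge d_G$ on $V\times V$. Moreover, $L_h(e)=c(e)$ by monotonicity.

Apply Prop A.1 with $R>\max_{V\times V}d_G$, and with $\delta$ so small that $\sqrt\delta\,L_I(e)\le\eta\,c(e)$ for every edge. Then $d_{g_{\rm nn}}\ge d_G$ on $V\times V$, and

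$$L_{g_{\rm nn}}(e)\le L_h(e)+\sqrt\delta\,L_I(e)\le(1+\eta)c(e).$$

Summing along a shortest path in $G$ gives the upper bound. $\square$
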